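# A Short Proof of the Estimation Error Bound for Spatial Interference Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interference detection method of Zhang, Yang and Yao rests on an error bound for a least squares estimator with nuclear norm and lasso penalties. We give a short proof of this bound. A rounding argument controls the noise, and one inequality then yields the rates both with and without interference. The tuning parameters and confidence level are retained, and a logarithmic factor is removed. Two quantities in the original statement, the noise level and the restricted eigenvalue, have to be redefined. Counterexamples show that the statement is false with either of the original definitions.

**Keywords:** interference effect, low-rank and sparse model, randomized rounding, restricted eigenvalue.

## 1 Introduction

In a spatial experiment, the treatment given to one unit may change the outcomes of others. Zhang et al. (2024) locate such interference by fitting a model with a low-rank matrix of direct effects (DE) and sparse interference effects (IE). Their Theorem 1 bounds the estimation error, and their results on size, power and detection accuracy all build on it. That theorem is the subject of this paper.

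The only earlier proof we know is in Sections S4, S5.1 and S5.3 of their Supplementary Material. It splits the DE error into blocks, in the manner of Negahban & Wainwright (2011). Without interference, it uses an extreme value limit from Cai et al. (2014) to count the units where the noise exceeds the lasso penalty, and it analyzes those units separately. With interference, it runs a second argument.

Our proof is simpler in three respects. Firstly, one exponential moment, obtained from a geometric series, replaces the limit theorem and the separation of exceptional units. Secondly, no block decomposition or choice of truncation rank is needed. Thirdly, both cases follow from the same inequality. Beyond basic convexity, we quote only two textbook facts: Mirsky's singular value inequality and the net bound for an operator norm.

The tools have earlier sources.

- Random rounding to a lattice, followed by summation over the lattice, is a form of Maurey's empirical method. It was developed for $\ell_1$ penalties by Barron et al. (2008) and Chatterjee & Barron (2014). Lemma 1 adapts their argument to produce the exponent needed here.
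- Bellec & Tsybakov (2016) and Bellec et al. (2018) showed that the lasso penalty need not grow with the confidence level. The latter paper also uses cones of the shape considered below.
- The reduction from matrices to vectors through Mirsky's inequality follows Oymak et al. (2011). See Zhang (2026) for a recent application.
- Using the first-order condition to allow a penalty equal to the noise level follows Koltchinskii et al. (2011).

Section 2 fixes the model, and Section 3 states the theorem and compares it with the original. Section 4 gives the counterexamples. Sections 5 and 6 contain the whole proof and do not use Section 4.

## 2 Low-rank and Sparse Treatment Effect Model

Write $u=(r,c)$ for a unit of an $R\times C$ grid, and put $N=RC\ge2$ and $m=R+C$. The treatment matrix $M\in\{-1,1\}^{n\times N}$ has a column $M_u$ for each unit, and $M_{-u}$ consists of the other columns. The state variables of unit $u$ form the matrix $X_u\in\mathbb R^{n\times d}$. All these matrices are fixed. The outcomes are

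$$Y_u=X_u\beta_u+M_uL_u+M_{-u}S_u+\varepsilon_u\in\mathbb R^n,$$

where $L=(L_u)\in\mathbb R^{R\times C}$ is the DE matrix and $S_u\in\mathbb R^{N-1}$ is the IE vector of unit $u$. Let $s_u\ge\max(1,\|S_u\|_0)$.

Denote singular values by $\theta_1\ge\theta_2\ge\cdots$. For $0\le q\le1$, let $\mathcal B_q(v)$ be the set of matrices with $\sum_j\theta_j^q\le v$. For $q=0$ this means rank at most $v$.

The estimator $(\hat\beta,\hat L,\hat S)$ is any minimizer of

$$\frac1n\sum_u\|Y_u-X_u\beta_u-M_uL_u-M_{-u}S_u\|_2^2+\lambda\|L\|_*+\sum_u\lambda_u\|S_u\|_1. \tag{1}$$

Let $P_u$ be the orthogonal projection onto the column space of $X_u$, and let $Q_u=I-P_u$. Let $\chi$ be the $R\times C$ matrix with entries $\chi_u=\varepsilon_u^\top Q_uM_u$. For noise levels $\sigma_u>0$, the tuning parameters are those of Zhang et al. (2024):

$$\lambda=2\|\chi\|_{\rm op}/n,\qquad \lambda_u=A\sigma_u\sqrt{\log N/n},\qquad A>2\sqrt2. \tag{2}$$

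We write $\sigma=\max_u\sigma_u$, $\Delta(L)=\hat L-L$ and $\Delta(S_u)=\hat S_u-S_u$. The vector $\Delta_u\in\mathbb R^N$ has $\Delta(L_u)=\hat L_u-L_u$ in coordinate $u$ and $\Delta(S_u)$ in the others. The total error is $\|\Delta(L,S)\|_F=(\sum_u\|\Delta_u\|_2^2)^{1/2}$.

## 3 Theoretical Analysis

### 3.1 Estimation error bound

We need one assumption on the errors and one on the design.

**Assumption 1** *The vectors $\varepsilon_u$ are independent and sub-Gaussian with parameters $\sigma_u$. That is, $\mathbb E\exp(x^\top\varepsilon_u)\le\exp(\sigma_u^2\|x\|_2^2/2)$ for all $x\in\mathbb R^n$.*

Define the cones

$$\mathcal C_u=\{\delta\in\mathbb R^N:\|\delta_{-u}\|_1\le\omega_u\|\delta\|_2\},\qquad \omega_u=\frac{2A\sqrt{s_u}+34(\sigma/\sigma_u)\sqrt{m/\log N}}{A-2\sqrt2}.$$

**Assumption 2** *For every $u$ and every nonzero $\delta\in\mathcal C_u$, we have $2\|P_uM\delta\|_2^2<\|M\delta\|_2^2$.*

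Under Assumption 2, compactness shows that the restricted eigenvalue

$$\kappa=\min_u\ \min_{0\ne\delta\in\mathcal C_u}\frac{\|M\delta\|_2}{\sqrt n\,\|\delta\|_2}$$

is positive. Taking $\delta$ to be the $u$th coordinate vector shows that $\kappa\le1$.

**Theorem 1** *Under Assumptions 1 and 2, with the tuning parameters (2), the following hold with probability at least $1-\exp\{-(R+C)\}$.*

*(a) If $S=0$, $L\in\mathcal B_q(v_q)$ with $v_q\ge1$, and $R+C\le2n$, then with $K_1=\max(1,48\sigma/\kappa^2)$,*

$$\|\Delta(L,S)\|_F\le K_1\max\left\{v_q^{1/2}\Big(\frac{R+C}{n}\Big)^{1/2-q/4},\ \frac{(RC)^{1-A^2/16}}{n^{1/2}}\right\}.$$

*(b) For arbitrary $L$ and $S$,*

$$\|\Delta(L,S)\|_F\le\frac{24A}{\kappa^2}\max_u\Big\{\sigma_u\sqrt{s_uRC\log(RC)/n}\Big\}.$$

### 3.2 Comparison with the original statement

We compare with Theorem 1 and Assumptions 4–6 in the arXiv version of Zhang et al. (2024). Their first bound covers only $\Delta(L)$, has unspecified constants, and has an extra factor $\log^{1/4}(RC)$ in its second term. Their second bound assumes $L\in\mathcal B_q(v_q)$ and has $32$ in place of $24$.

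They impose the inequality of Assumption 2 on all nonzero $\delta$. This forces $n\ge RC$, so the condition $R+C\le2n$ is automatic in their setting. The normalization $v_q\ge1$ is automatic for the rank of a nonzero matrix. A radius $0<v_q<1$ is covered by multiplying $K_1$ by $v_q^{-1/2}$.

Two differences are corrections.

1. **The restricted eigenvalue.** The original constant is $\min_u\kappa_u(s_u,3)$. Here $\kappa_u(s,3)$ is the minimum of $\|M_{-u}\delta\|_2/(\sqrt n\|\delta_J\|_2)$ over $|J|\le s$ and nonzero $\delta$ with $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$. The original proof, however, uses its restricted eigenvalue as a lower bound for the joint design acting on the whole error. Our $\kappa$ is a joint constant, and we prove that it applies to the error.

2. **The noise level.** The original assumes sub-Gaussian errors with covariance $\sigma_u^2I$, without relating the sub-Gaussian parameter to $\sigma_u$. Its proof then applies a lemma about normal vectors. We take $\sigma_u$ to be the sub-Gaussian parameter. The two meanings agree for independent normal, symmetric two-point or centered uniform errors.

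Thus we do not prove the statement with its literal definitions. The next section shows that it fails if either correction is omitted.

## 4 More on the Model Assumptions

In all three examples, $R=C$, the errors have covariance $I$, and (2) is used with $\sigma_u=1$. The inequality of Assumption 2 holds for all $\delta\neq0$. We put $t=(A/2)\sqrt{\log N}$.

### 4.1 The restricted eigenvalue

**Example 1.** Take standard normal errors and no state variables. Fix an even $b\ge32$ and a set $U$ of $b$ units containing $(1,1)$. The first $n-1$ rows of $M$ list, equally often, all sign vectors that sum to zero over $U$. The last row consists of ones. Computing the Gram matrix of the first $n-1$ rows gives

$$\|M\delta\|_2^2\ge(n-1)\{\|\delta\|_2^2-(\mathbf 1_U^\top\delta)^2/b\}.$$

Also $M\mathbf 1_U=be_n$. Hence $M$ has full column rank, and $\|M\delta\|_2^2\ge n\|\delta\|_2^2/4$ whenever $\|\delta\|_1^2\le b\|\delta\|_2^2/2$. In particular, $\kappa_u(1,3)\ge1/2$ for all $u$.

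Let $L=e_1e_1^\top$. Let $S$ be zero, or have one nonzero entry per unit with $\sum_u\|S_u\|_1\le1$. Subtract $\mathbf 1_U$ from the true coefficient vector of unit $(1,1)$. The resulting competitor has zero DE matrix and IE of total $\ell_1$ norm at most $b$. It changes only one fitted value, by $b$.

For fixed $R$ and $n\to\infty$, the squared loss of this competitor is within $O_P(1/n)$ of the loss at the truth. That loss is in turn within $O_P(1/n)$ of the least squares minimum. Comparing values of (1) therefore gives

$$\lambda\|\hat L\|_*\le bA\sqrt{\log N/n}+O_P(1/n).$$

Now $\sqrt n\lambda/2$ is the operator norm of an $R\times R$ standard normal matrix. Fix $R$ so large that $\sqrt n\lambda\ge4bA\sqrt{\log N}$ with probability at least $0.9$. Then, for all large $n$, we have $\|\hat L\|_*\le1/2$ and hence $\|\Delta(L)\|_F\ge1/2$ with probability at least $0.8$.

With constants determined by $\kappa_u(1,3)$, both bounds would tend to zero as $n\to\infty$. Since $b$ is arbitrary, no cone of fixed width can replace $\mathcal C_u$.

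### 4.2 The noise level

**Example 2.** Bound (b) fails if $\sigma_u^2$ is only a variance, even for i.i.d. errors with a fixed sub-Gaussian law. Let $M$ be a Hadamard matrix of order $N$ with each row repeated twice, so that $n=2N$ and $\kappa=1$. Put $f_j=(e_{2j-1}-e_{2j})/\sqrt2$. Give every $X_u$ the $N$ orthonormal columns $M_j/(2\sqrt n)+\sqrt3f_j/2$. Then $\|P_uM\delta\|_2^2=\|M\delta\|_2^2/4$, and the vectors

$$Q_uM_j/\sqrt n=3M_j/(4\sqrt n)-\sqrt3f_j/4$$

are orthogonal with squared norm $3/4$. Let each $S_u$ have one nonzero entry. At every zero entry,

$$\sqrt n|\hat S_{u,j}|=\tfrac43(|z_{uj}|-t)_+,\qquad z_{uj}=\varepsilon_u^\top Q_uM_j/\sqrt n.$$

Let each error be $\mathcal N(0,16A^2)$ with probability $1/(16A^2)$, and zero otherwise. For large $N$, one error has coefficient at least $1/4$ in $z_{uj}$, and the remainder is independent and symmetric. Thus

$$\mathbb P(|z_{uj}|>2t)\ge(32A^2)^{-1}\,\mathbb P\{|\mathcal N(0,1)|>\sqrt{\log N}\}=N^{-1/2+o(1)}.$$

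The number of these exceedances has mean at least $N^{3/2-o(1)}$. It is a sum over units of independent terms in $[0,N]$, so its variance is at most $N$ times its mean. Hence $n\|\Delta(L,S)\|_F^2\ge N^{3/2-o(1)}$ with probability tending to one, whereas (b) would give $O(N\log N)$.

**Example 3.** Bound (a) also fails under the covariance assumption alone. Take $A=4$, $S=0$, $L$ of rank one, and no state variables. Pair the units, $u\leftrightarrow u'$, with $M_u^\top M_{u'}=n/2$ and all other pairs of columns orthogonal. Then $\kappa^2\ge1/2$.

Let $\varepsilon_u$ have independent coordinates in an orthonormal basis whose first two directions are $M_u$ and $M_{u'}-M_u/2$. All coordinates are random signs except the second, $\eta_u$. This is the standardization of $\xi|g|$, where $\xi\sim{\rm Bernoulli}(1/300)$ and $g\sim\mathcal N(0,1)$ are independent. It is sub-Gaussian and bounded below, and $\mathbb P(\eta_u>4t)\ge N^{-1/8}$ for large $N$.

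Put $w=\chi/\sqrt n$, $z=(w+\sqrt3\eta)/2$ and $h=\sqrt n\Delta(L)$. Let $\phi$ denote entrywise soft thresholding at $t$. The first-order conditions for (1) give $\sqrt n\hat S_{u,u'}=\phi(z_u-h_u/2)$ and $\|w-h-\phi(z-h/2)/2\|_{\rm op}\le\|w\|_{\rm op}$. Since $\phi$ is 1-Lipschitz,

$$\|\phi(z)\|_{\rm op}\le4\|w\|_{\rm op}+\tfrac52\|h\|_F.$$

For large $N$, the entries of $\phi(z)$ are independent and nonnegative, and each exceeds $t$ with probability at least $N^{-1/8}$. Testing against constant vectors gives $\|\phi(z)\|_{\rm op}\ge N^{3/8}$ with probability tending to one. The random sign matrix $w$ has norm $O_P(N^{1/4})$. So $\|h\|_F$ is at least of order $N^{3/8}$, whereas (a) would give $O(N^{1/4})$.

## 5 Key Lemmas

**Lemma 1** *Let $\varepsilon\in\mathbb R^n$ be sub-Gaussian with parameter $1$, and let $Z\in\mathbb R^{n\times p}$ have columns of norm at most $1$. For $t>0$, define*

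$$D=\sup_{\delta\in\mathbb R^p}\big\{\varepsilon^\top Z\delta-\tfrac12\|Z\delta\|_2^2-t\|\delta\|_1\big\}\ge0.$$

*Then*

$$\mathbb Ee^D\le\Big(1+\frac2{e^{t^2/2}-1}\Big)^p,\qquad\text{and}\qquad \varepsilon^\top Z\delta\le t\|\delta\|_1+\sqrt{2D}\,\|Z\delta\|_2\quad\text{for all }\delta.$$

**Lemma 2** *If $L\in\mathcal B_q(v)$ with $0\le q\le1$, then every $\Delta\in\mathbb R^{R\times C}$ satisfies*

$$\|\Delta\|_*+\|L\|_*-\|L+\Delta\|_*\le2v^{1/(2-q)}\|\Delta\|_F^{(2-2q)/(2-q)}.$$

## 6 Theoretical Proofs

### 6.1 Proof of Lemma 1

Fix $\varepsilon$ and $\delta$. Independently round each $\delta_j/t$ to a neighboring integer $k_j$ with mean $\delta_j/t$. Then $\mathbb E|k_j|=|\delta_j|/t$. If $f$ is the fractional part of $|\delta_j|/t$, then ${\rm Var}(k_j)=f(1-f)\le|\delta_j|/t$. Consequently $\mathbb E_k\|tZk\|_2^2\le\|Z\delta\|_2^2+t\|\delta\|_1$, and the function

$$F(k)=\varepsilon^\top(tZk)-\tfrac12\|tZk\|_2^2-\tfrac12t^2\|k\|_1$$

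satisfies $\mathbb E_kF(k)\ge\varepsilon^\top Z\delta-\frac12\|Z\delta\|_2^2-t\|\delta\|_1$. Hence $D\le\sup_{k\in\mathbb Z^p}F(k)$. Taking the expectation over $\varepsilon$,

$$\mathbb Ee^D\le\sum_{k\in\mathbb Z^p}\mathbb Ee^{F(k)}\le\sum_{k\in\mathbb Z^p}e^{-t^2\|k\|_1/2}=\Big(1+\frac2{e^{t^2/2}-1}\Big)^p.$$

For the second claim, apply the definition of $D$ to $c\delta$ with $c>0$. This gives $\varepsilon^\top Z\delta-t\|\delta\|_1\le D/c+c\|Z\delta\|_2^2/2$. Take the infimum over $c$. ■

### 6.2 Proof of Lemma 2

The inequality of Mirsky (1960) states that $\sum_j|\theta_j(B_1)-\theta_j(B_2)|\le\|B_1-B_2\|_*$ for matrices of the same size. Apply it to $L$ and $-\Delta$, and write $x_j=\theta_j(L)$ and $y_j=\theta_j(\Delta)$. The left side in the lemma is then at most

$$\sum_j(x_j+y_j-|x_j-y_j|)=2\sum_j\min(x_j,y_j)\le2\sum_{j:\,x_j>0}(x_j^q)^{1/(2-q)}(y_j^2)^{(1-q)/(2-q)}.$$

The two outer exponents sum to one, so Hölder's inequality gives the result. ■

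### 6.3 Proof of Theorem 1

**Step 1: the noise.** For $a\ge2\sqrt2$, let $D_u(a)$ be the variable of Lemma 1 with

$$\varepsilon=\varepsilon_u/\sigma_u,\qquad Z=Q_uM_{-u}/\sqrt n,\qquad t=(a/2)\sqrt{\log N}.$$

Since $e^{t^2/2}=N^{a^2/8}\ge N$,

$$\mathbb Ee^{D_u(a)}\le\exp\Big\{\frac{2(N-1)}{N^{a^2/8}-1}\Big\}\le\exp(2N^{1-a^2/8}). \tag{3}$$

We claim that each of the following fails with probability at most $e^{-2m}$:

$$\sum_uD_u(A)\le2(N^{2-A^2/8}+m),\qquad \max_uD_u(2\sqrt2)\le3m,\qquad \lambda\le12\sigma\sqrt{m/n}. \tag{4}$$

For the first, use (3), independence and Markov's inequality. For the second, (3) and a union bound give $Ne^{2-3m}\le e^{-2m}$, because $RC\le e^{R-1}e^{C-1}$.

For the third, the unit spheres of $\mathbb R^R$ and $\mathbb R^C$ have $1/4$-nets of sizes at most $9^R$ and $9^C$, and $\|\chi\|_{\rm op}\le2\max x^\top\chi y$ over these nets (Vershynin 2018, Sections 4.2 and 4.4). Each $x^\top\chi y$ is sub-Gaussian with parameter $\sigma\sqrt n$. So the maximum exceeds $3\sigma\sqrt{nm}$ with probability at most $9^me^{-9m/2}\le e^{-2m}$.

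Since $3e^{-2m}\le e^{-m}$, it remains to prove the bounds on the event (4).

**Step 2: the first-order condition.** Minimizing (1) over $\beta$ leaves the residuals $Q_u(\varepsilon_u-M\Delta_u)$. Hence there are subgradients $G\in\partial\|\hat L\|_*$ and $g_u\in\partial\|\hat S_u\|_1$ with

$$\tfrac1nM_u^\top Q_u(\varepsilon_u-M\Delta_u)=\tfrac12\lambda G_u,\qquad \tfrac1nM_{-u}^\top Q_u(\varepsilon_u-M\Delta_u)=\tfrac12\lambda_ug_u.$$

Put $E_u=\|Q_uM\Delta_u\|_2/\sqrt n$ and $W=\chi/n-\lambda G/2$. As $\|G\|_{\rm op}\le1$, we have $|W_u|\le\|W\|_{\rm op}\le\lambda$. Multiplying the two equations by $\Delta(L_u)$ and $\Delta(S_u)^\top$ and adding gives

$$E_u^2=W_u\Delta(L_u)+\tfrac1n\varepsilon_u^\top Q_uM_{-u}\Delta(S_u)-\tfrac12\lambda_ug_u^\top\Delta(S_u).$$

Bound the middle term by Lemma 1, noting that $\|Q_uM_{-u}\Delta(S_u)\|_2/\sqrt n\le E_u+\|\Delta_u\|_2$. For the last term, use

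$$g_u^\top\Delta(S_u)\ge\|\hat S_u\|_1-\|S_u\|_1\ge\|\Delta(S_u)\|_1-2\|S_u\|_0^{1/2}\|\Delta_u\|_2.$$

For every $a\ge2\sqrt2$, we obtain

$$\begin{aligned}E_u^2+\Big(1-\frac aA\Big)\frac{\lambda_u}2\|\Delta(S_u)\|_1\le{}& W_u\Delta(L_u)+\lambda_u\|S_u\|_0^{1/2}\|\Delta_u\|_2\\&+\sigma\sqrt{2D_u(a)/n}\,\big(E_u+\|\Delta_u\|_2\big).\end{aligned} \tag{5}$$

**Step 3: curvature.** Let $\mu=\kappa^2/2<1$. We show that $E_u^2\ge\mu\|\Delta_u\|_2^2$. This is clear if $E_u\ge\|\Delta_u\|_2$. Otherwise, (5) with $a=2\sqrt2$, together with (4) and $12+2\sqrt6<17$, gives

$$\Big(1-\frac{2\sqrt2}A\Big)\frac{\lambda_u}2\|\Delta(S_u)\|_1\le\big(\lambda_u\sqrt{s_u}+17\sigma\sqrt{m/n}\big)\|\Delta_u\|_2.$$

This says exactly that $\Delta_u\in\mathcal C_u$. Assumption 2 then yields $E_u^2\ge\|M\Delta_u\|_2^2/(2n)\ge\mu\|\Delta_u\|_2^2$.

**Step 4: summation.** Define $H\ge0$ by $\mu H^2=\sum_uE_u^2$. Both $\|\Delta(L,S)\|_F$ and $(\sum_uE_u^2)^{1/2}$ are at most $H$, so it suffices to bound $H$. By (2) and the subgradient inequality,

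$$\langle W,\Delta(L)\rangle\le\tfrac12\lambda\big\{\|\Delta(L)\|_*+\|L\|_*-\|\hat L\|_*\big\}.$$

Sum (5) over $u$ with $a=A$, and apply Lemma 2, the Cauchy–Schwarz inequality and (4). Whenever $L\in\mathcal B_q(v)$, this gives

$$\mu H^2\le\lambda v^{1/(2-q)}H^{(2-2q)/(2-q)}+(B+\rho)H, \tag{6}$$

where

$$B=\Big(\sum_u\lambda_u^2\|S_u\|_0\Big)^{1/2},\qquad \rho=4\sigma\sqrt{(N^{2-A^2/8}+m)/n}.$$

*Part (a).* Here $B=0$ and $v=v_q$. One of the two terms on the right of (6) is at least $\mu H^2/2$, so

$$H\le\max\big\{v_q^{1/2}(2\lambda/\mu)^{1-q/2},\ 2\rho/\mu\big\}.$$

By (4) and the definition of $K_1$,

$$2\lambda/\mu\le K_1\sqrt{m/n},\qquad 2\rho/\mu\le\tfrac12K_1\max\big\{\sqrt{m/n},\ N^{1-A^2/16}/\sqrt n\big\}.$$

Since $v_q\ge1$ and $m\le2n$, we have $\frac12\sqrt{m/n}\le v_q^{1/2}(m/n)^{1/2-q/4}$. Together with $K_1^{1-q/2}\le K_1$, this proves (a).

*Part (b).* Every $L$ lies in $\mathcal B_0(\min(R,C))$, so (6) gives

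$$\mu H\le\lambda\sqrt{\min(R,C)}+B+\rho.$$

Let $T=A\max_u\sigma_u\sqrt{s_uN\log N/n}$. Then $B\le T$ and $\sigma\sqrt{N/n}\le T/\sqrt{8\log2}$. Using $m\min(R,C)\le2N$ and $N^{2-A^2/8}+m\le3N$, we get

$$\mu H\le T+(12\sqrt2+4\sqrt3)\,\sigma\sqrt{N/n}\le12T.$$

Thus $H\le24T/\kappa^2$, which is (b). ■

**Remark.** Suppose that Assumption 2 holds for all nonzero $\delta$, as in the original, and that $\kappa$ is taken to be the least singular value of $M/\sqrt n$. Then Step 3 is immediate, and the cones and the second event in (4) can be deleted. Their only purpose is to give a restricted constant and to allow $n<RC$.
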